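# On recognising an optimal protection network for k link failures: Hardness of testing the node lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design of a protection network that must carry the traffic of any $k$ failed links of a fully meshed network. Flows may be split, and capacity costs the same on every link. Half the sum, over all nodes, of the $k$ largest requirements at a node is a lower bound on the total capacity. We ask whether one can tell when this bound is attained, with $k$ part of the input. For direct and two link paths, and more generally for paths of at most $h$ links with $h\ge2$ fixed, it is NP-hard to distinguish instances that attain the bound from instances whose optimum exceeds it by a fixed factor. Hence there is no polynomial time approximation scheme unless P = NP. For paths of arbitrary length, deciding whether the bound is attained is coNP-complete, and there is no fully polynomial scheme unless P = NP. These results hold even if only one node has more than $k$ positive requirements.

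*Keywords:* Survivability; Dynamic routing; Network synthesis; Linear programming; Computational complexity

## 1. Introduction

When several links of a fully meshed communication network fail together, their traffic can be moved to a separate protection network whose own links are reliable. The designer may buy capacity between any two nodes, always at the same price, and seeks the cheapest network that can carry the requirements of any $k$ failed links. Each node must be able to send its $k$ largest requirements, and each protection link serves two nodes. So half the sum of these node totals is a lower bound $L$ on the optimal capacity $Z$.

For one failure $Z=L$. This was proved by Gomory and Hu [1] for arbitrary paths, and by Gibbens and Kelly [2] for paths of at most two links. Ouveysi and Wirth [3] treated two failures with such short paths. They gave a linear program over all failure scenarios, and a heuristic whose linear program keeps only the scenarios inside a maximum spanning tree. They also stated the bound $L$ for $k=2$, and measured the heuristic against it when the full program was too large. Hassin and Levin [4] later reduced the linear program of the two commodity problem and solved its 0/1 case in closed form.

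The use of $L$ in place of $Z$ raises a question which, to our knowledge, has not been considered: *can one tell from the requirements whether the bound is attained?* For fixed $k$ linear programming decides this in polynomial time. We show that the problem is coNP-complete when $k$ is part of the input. With two link paths, or any larger fixed limit, it stays hard even if the bound is promised to be either exact or wrong by a fixed percentage (Theorem 4). With arbitrary paths we prove hardness for an inverse polynomial gap (Theorem 5).

Network design with dynamic routing is known to be hard for general sets of demand matrices [5,6]. Al-Najjar, Ben-Ameur and Leguay [7] showed that it has no constant factor approximation unless P = NP. Those reductions choose the available links or their costs. Here every link is available at unit cost, so the designer can build a bypass around any gadget. The requirements alone must make such bypasses unprofitable, and Lemmas 2 and 3 serve this purpose.

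Our first construction uses two known ideas. Parallel routes that can be blocked by other demands appear in [7]. The failure sets that block them here resemble the stopping sets of coding theory, whose minimum size was shown to be NP-hard to compute by a reduction from vertex cover [8].

## 2. Optimal solution approach and the lower bound

Let $V$ be a set of $n$ nodes and $E$ the set of all links between them. Each link $f$ has an integer requirement $r_f\ge0$. The links with positive requirement form a graph $H$, and $\deg(i)$ is the degree of node $i$ in $H$.

For $S\subseteq V$, we write $E[S]$ for the links with both ends in $S$, $\delta(S)$ for those with exactly one end in $S$, and $\delta_H(S)$ for the links of $H$ in $\delta(S)$. A vector evaluated on a set means the sum of its entries over that set.

**Definition 1.** Fix $h\in\{2,3,\dots\}\cup\{\infty\}$. A *scenario* is a set $F\subseteq E$ with $|F|\le k$. A capacity vector $y\ge0$ on $E$ *carries* $F$ if the requirements $r_f$, $f\in F$, can be routed simultaneously within $y$, each split over paths of at most $h$ links. It is *feasible* if it carries every scenario. The least value of $y(E)$ over feasible $y$ is $Z$.

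The model of [3] is the case $h=k=2$.

**Definition 2.** Let $d_i$ be the sum of the $k$ largest requirements at node $i$. The *node lower bound* is $L=\frac12\sum_i d_i$.

**Lemma 1.** *We have $L\le Z\le2L$. For each fixed $h$, including $h=\infty$, deciding whether $Z=L$ is in coNP.*

**Proof.** A feasible $y$ has $y(\delta(i))\ge d_i$ for all $i$, which gives $Z\ge L$. For the upper bound, choose a node, join every other node $i$ to it with capacity $d_i$, and route everything through it.

For each scenario $F$, the vectors $y$ that carry $F$ and satisfy $y(E)\le L$ form a convex set. If $Z>L$, these sets have no common point. By Helly's theorem, at most $|E|+1$ of them already have no common point. The corresponding scenarios are a certificate. It is checked by a linear program of polynomial size, with path variables for finite $h$ and link flow variables for $h=\infty$. □

## 3. Networks close to the lower bound

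### 3.1. Preliminaries

If no node has degree greater than $k$, then $y=r$ attains $L$. We work with the next simplest instances.

**Definition 3.** A *hub instance with surplus $g\ge1$* has one node $u$ of degree $k+g$, and at least $g$ links at $u$ have requirement 1. Every node of $W=V\setminus\{u\}$ has degree at most $k$.

In a hub instance $d_u=r(\delta(u))-g$, and $d_i=r(\delta(i))$ for $i\in W$. Hence $L=r(E)-g/2$. For a feasible $y$ put
$$z=y-r,\qquad x_i=y(\delta(i))-d_i\ge0,\qquad X=x(V)=2\,(y(E)-L).$$
We write $z^+$ and $z^-$ for the positive and negative parts of $z$. Since $z(\delta(i))=x_i$ for $i\in W$,
$$2z(E[S])+z(\delta(S))=x(S)\qquad\text{for all }S\subseteq W.\tag{1}$$
Taking $S=W$ and using $z(\delta(u))=x_u-g$, we obtain
$$2z(E[W])\ge g-X.\tag{2}$$
Thus a network close to the bound must add capacity inside $W$. The next two lemmas restrict where it can go.

### 3.2. Bounds on the added capacity

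**Lemma 2.** *In a hub instance, let $y$ be feasible and let $S\subseteq W$ have total degree at most $k$. Then $z^+(E[S])\le x(S)$.*

**Proof.** Let $F$ consist of the links of $H$ with an end in $S$. This is a scenario. Give each link $f$ a length $\ell_f$ equal to its number of ends in $S$, except that $\ell_f=1$ when $f\in E[S]$ and $z_f>0$.

Consider a path with two or more links from $i$ to $j$. Its first link has length at least 1 if $i\in S$, and its last link has length at least 1 if $j\in S$. So no path from $i$ to $j$ is shorter than $\ell_{ij}$. As $y$ carries $F$, the usual comparison of capacity and traffic by length gives
$$\sum_f\ell_fy_f\ge\sum_{f\in F}\ell_fr_f=\sum_f\ell_fr_f.$$
Therefore $0\le\sum_f\ell_fz_f=x(S)-z^+(E[S])$. □

**Lemma 3.** *In a hub instance, let $y$ be feasible, let $H$ have $M$ links, and let $0<D\le k/2$. Let $U\subseteq W$ consist of nodes of degree at most $D$. Let $A\subseteq W\setminus U$ consist of at most two nodes, each of degree at most $k-D$. Then the sum of $z^+$ over the links inside $U$ and the links between $U$ and $A$ is at most $(4M/D+3)X$.*

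**Proof.** Start with the nodes of $U$ as separate groups. Merge two groups as long as their combined degree is at most $D$. If $\sigma$ groups remain, pairing them shows that $\lfloor\sigma/2\rfloor D\le2M$. So $\sigma\le4M/D+1$.

Apply Lemma 2 to every group, every union of two groups, and every union of a group with one node of $A$. Each link in question lies inside one of these sets, and each node belongs to at most $\sigma+2$ of them. Adding the inequalities gives the result. □

### 3.3. An example

Let $k\ge2$ and let $H$ be a star with $k+1$ unit links, so that $g=1$. Lemma 2 applies to every pair of leaves. If $X=0$, it gives $z\le0$ on $E[W]$, contrary to (2). Hence $Z>L$.

The same argument shows that a hub instance can attain the bound only by adding capacity between two nodes of $W$ whose degrees sum to more than $k$. Our constructions offer such pairs, and make their usefulness depend on an NP-hard problem. Both use the following component.

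**Definition 4.** A *bundle* $ij$ of size $s$ consists of the link $ij$, called its *spine*, and $s-1$ two link paths from $i$ to $j$ through new *middle nodes*. The spine and these paths are its $s$ *strands*. A strand is *intact* in a scenario if none of its links has failed.

## 4. Paths of at most h links

In this section $h\ge2$ is finite.

### 4.1. Construction of the requirements

Let $\Gamma$ be a simple graph with $m$ edges, maximum degree at most 3 and no isolated node. Let $\tau$ be the size of its smallest vertex cover. Let $K,g\ge1$ be integers with $K+16g\le m$.

**Procedure A:**

*Step 1.* Take the nodes of $\Gamma$ and new nodes $u,a,b,c,o$. Set $k=44m+K+1$.

*Step 2.* Add bundles $ua$ and $ub$ of size $20m$, a bundle $uc$ of size $4m+K+g+1$, and the link $ac$.

*Step 3.* Add a link $ov$ for each node $v$ of $\Gamma$.

*Step 4.* For each edge $vw$ of $\Gamma$, with its ends in an arbitrary order, take two new nodes $p,q$ and put
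$$(s_0,s_1,s_2,s_3,s_4,s_5)=(a,c,p,q,v,w).$$
Add the four links $s_1s_2,\ s_2s_3,\ s_3s_4,\ s_4s_5$, called *rungs*. For $j=0,1,2,3$, join $s_j$ to $s_{j+2}$ by a *rail*, made of $h-1$ bundles of size 5 placed in series through new nodes. These rungs and rails form the *chain* of $vw$.

*Step 5.* Give requirement $g$ to the links $ua,ub,uc,ac$. Give requirement 1 to all other links added above, and 0 to all remaining pairs.

Different chains have no link in common. The degrees satisfy
$$\deg(u)=k+g,\qquad \deg(a)\le26m,\qquad \deg(b)=20m,\qquad \deg(c)\le12m,\qquad \deg(o)\le2m.$$
All other degrees are at most 22, and $m\ge17$. So this is a hub instance with surplus $g$. Counting links gives
$$M\le97m+36(h-1)m\le70hm,\qquad L\le M+4g\le71hm.\tag{3}$$

Let $y^*$ agree with $r$, except that
$$y^*_{ua}=y^*_{ub}=y^*_{ab}=g/2.$$
Then $y^*(E)=r(E)-g/2=L$.

### 4.2. The case of a large vertex cover

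Fix a scenario $F$. We begin by sending the requirement of every link, failed or not, directly along that link. We then use two operations. Direct traffic of a link outside $F$ may be *dropped*. Direct traffic of any link may be *diverted* to a path of at most $h$ links. These operations are permitted as long as the total withdrawn from the direct traffic of each link is at most its requirement.

To *relieve* a link by $\theta$ is to lower its load by $\theta$ in this way, leaving all other loads unchanged. A link outside $F$ can be relieved by dropping. Any link can be relieved by diverting its traffic to a path and then relieving each link of that path. In particular, an intact strand lets us relieve the spine of its bundle by $\theta$, at the price of withdrawing $\theta$ from the spine and from each other link of the strand.

Call the chain of $vw$ *open* if it contains at most three links of $F$, or if it contains exactly four and neither $ov$ nor $ow$ is in $F$.

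**Lemma 4.** *The open chain of an edge $vw$ can be used to relieve $ac$ by $1/3$. This withdraws at most $1/3$ from each of $ac$, $ov$, $ow$ and the links of the chain, and nothing from other links.*

**Proof.** The chain contains at most four failed links. So each of its bundles has an intact strand, and all its spines can be relieved.

For $0\le j\le3$, traffic of $s_js_{j+1}$ can be diverted along the spines of the rail from $s_j$ to $s_{j+2}$, and then along the rung $s_{j+2}s_{j+1}$. This path has $h$ links. Once its spines are relieved, it remains to relieve that rung.

Start with $s_0s_1=ac$ and repeat this step until a rung outside $F$ is reached, where we drop traffic. If all four rungs are in $F$, then $ov$ and $ow$ are not. In that case divert the traffic of $vw$ through $o$, and drop traffic on these two links. □

**Theorem 1.** *If $\tau\ge K+16g$, then $y^*$ is feasible, and so $Z=L$.*

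**Proof.** Fix a scenario $F$. Let $n_a,n_b,n_c$ be the numbers of intact strands in the bundles $ua,ub,uc$. These bundles have $k+g$ strands in all, so $n_a+n_b+n_c\ge g$. We show that $ua$ and $ub$ can be relieved by a total of $g$. There are two cases.

*Case a: $n_a+n_b\ge g$.* Choose $g$ intact strands in the bundles $ua$ and $ub$, and use each for one unit.

*Case b: $n_a+n_b<g$.* More than $40m-g$ links of $F$ lie in these two bundles, so at most $4m+K+g$ lie elsewhere. Let $C$ be the set of nodes $v$ of $\Gamma$ with $ov\in F$. Let $m_0$ be the number of open chains. Let $m_1$ be the number of chains that are not open and whose edge has no end in $C$.

Adding to $C$ one end of the edge of each of these $m_0+m_1$ chains gives a vertex cover. So $\tau\le|C|+m_0+m_1$. A chain that is not open contains at least four failed links, and at least five if it is counted in $m_1$. Hence
$$4m+K+g\ \ge\ |C|+4(m-m_0)+m_1\ \ge\ 4m+\tau-5m_0.$$
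It follows that $m_0\ge3g$.

Put $t=g-n_a-n_b$, so that $t\le n_c$. Divert $t$ units of $ua$ through $c$. Relieve $uc$ by $t$ using $t$ intact strands, and relieve $ac$ by $t$ using $3t$ open chains and Lemma 4. Finally, use the $n_a+n_b$ intact strands of $ua$ and $ub$ for one unit each.

In both cases at most $g$ is withdrawn from each of $ua,ub,uc,ac$. At most 1 is withdrawn from any other link, because a link $ov$ serves at most three chains. So all the operations are permitted.

The links $ua$ and $ub$ now hold only direct traffic, of total amount $g$. If one of them holds more than $g/2$, divert the excess over $ab$ and the other link. All loads are then within $y^*$, and no traffic of a failed link has been dropped. □

### 4.3. The case of a small vertex cover

Suppose $\Gamma$ has a vertex cover $C$ with $|C|\le K$. Let $F$ consist of:

- the $40m$ links at $u$ in the bundles $ua$ and $ub$;
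- the link $ac$ and all $4m$ rungs;
- the links $ov$ with $v\in C$.

Then $|F|\le k$. Let $H'$ be obtained from $H$ by deleting $F$ and adding the link $ab$.

**Lemma 5.** *No link of $F$ has its ends joined in $H'$ by a path of at most $h$ links.*

**Proof.** In $H'$ the bundle $uc$ meets the rest of the graph only at $c$. The part formed by $b$ and the middle nodes of $ua$ and $ub$ meets the rest only at $a$. So a path joining the ends of a failed link at $u$ passes through both $c$ and $a$. It is therefore enough to treat the failed links that are not at $u$.

A simple path between the ends of such a link consists of whole rails and surviving links at $o$. Regard each rail as a single edge. In the resulting graph:

- $a$ is adjacent only to nodes of type $p$, and $c$ only to nodes of type $q$;
- in the chain of $vw$, the neighbours of $p$ are $a,v$, and those of $q$ are $c,w$;
- $o$ is adjacent only to the nodes of $\Gamma$ outside $C$;
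- no two nodes of $\Gamma$ are adjacent.

The failed links are $ac$, the rungs $cp,pq,qv,vw$ of each chain, and $ov$ for $v\in C$. By the list above, the ends of each are not adjacent and have no common neighbour. For $vw$ this uses the fact that $C$ is a cover.

The path therefore has at least three edges in this graph, and at most two of them are at $o$. A rail takes at least $h-1$ links to cross. So the path has at least $(h-1)+2>h$ links. □

**Theorem 2.** *If $\tau\le K$, then*
$$Z\ge\Big(1+\frac{g}{10^4h^2m}\Big)L.$$

**Proof.** Let $y$ be any feasible network. Put
$$P=z^+(E[W]\setminus\{ab\}),\qquad N=z^-(E[W]).$$
Apply Lemma 3 with $D=14m$, $A=\{a,b\}$ and $U=W\setminus A$. By (3),
$$P\le(20h+3)X.\tag{4}$$
Since $r_{ab}=0$, we have $z_{ab}\ge0$ and $z(E[W])=z_{ab}+P-N$. Thus (2) gives
$$2(z_{ab}-N)\ge g-X-2P.\tag{5}$$

Let $R$ be the set of links not in $H'$. By Lemma 5, every admissible path for a requirement in $F$ uses a link of $R$. Hence $y(R)\ge r(F)=r(R)$, that is, $z(R)\ge0$.

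The links of $R$ inside $W$ do not include $ab$, so they contribute at most $P$ to $z(R)$. The other links of $R$ are the links $ui$ with $i\in S$, where $S$ is the set of nodes of $W$ not adjacent to $u$ in $H'$. Both $a$ and $b$ belong to $S$. Summing $z(\delta(i))=x_i$ over $S$ gives
$$\sum_{i\in S}z_{ui}=x(S)-\sum_{f\in E[W]}|f\cap S|\,z_f\le X-2z_{ab}+2N.$$
Together with (5), this yields
$$0\le z(R)\le P+X-2(z_{ab}-N)\le2X+3P-g.$$
By (4) we get $g\le(60h+11)X$. So $y(E)-L=X/2\ge g/(131h)$. The result follows from $L\le71hm$. □

## 5. Paths of arbitrary length

Lemma 5 depends on the limit $h$, so for $h=\infty$ we need a different construction. We use the following result of Papernov; see [9, Chapters 71–72].

*Suppose that in an undirected network every demand has an end at one of two given nodes. Then the demands can be routed fractionally if and only if the capacity of every cut is at least the demand across it.*

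Let $\Gamma$ be a simple graph with $2\nu\ge4$ nodes and maximum degree at most $\Delta$. Its *bisection width* $\mathrm{bw}(\Gamma)$ is the least number of edges leaving a set of $\nu$ nodes. Let $K\ge0$ and $g\ge1$ be integers with $K+g\le\Delta\nu$.

**Procedure B:**

*Step 1.* Take the nodes and edges of $\Gamma$, and new nodes $u,a,b,c$. Set $\beta=3\Delta\nu+K+g$ and $k=2\beta$.

*Step 2.* Add bundles $ub$ and $uc$ of size $\beta$, whose spines have requirement $2\Delta\nu$. Add a bundle $ua$ of size $g$, whose spine has requirement $g$.

*Step 3.* For each node $v$ of $\Gamma$, add a bundle $av$ of size $3\Delta$, whose spine has requirement $\Delta$.

*Step 4.* Give requirement 1 to all other links introduced above, and 0 to all remaining pairs.

Here $\deg(u)=k+g$ and $\deg(a)=6\Delta\nu+g\le k$. All other degrees are at most $\beta$. So this is a hub instance with surplus $g$. Since $3\Delta\nu\le\beta\le4\Delta\nu$,
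$$M\le4\beta+15\Delta\nu\le9\beta,\qquad L\le M+7\Delta\nu\le43\Delta\nu.\tag{6}$$

**Theorem 3.** *Let $h=\infty$. If $\mathrm{bw}(\Gamma)\ge K+g$, then $Z=L$. If $\mathrm{bw}(\Gamma)\le K$, then*
$$Z\ge\Big(1+\frac{g}{7000\,\Delta\nu}\Big)L.$$

**Proof.** We take the two cases in turn.

*Case a: $\mathrm{bw}(\Gamma)\ge K+g$.* Put $\alpha=\Delta\nu+g/4$. Define $y=r+z$ by
$$z_{ab}=z_{ac}=\alpha,\qquad z_{ub}=z_{uc}=-\alpha,\qquad z_{ua}=-g/2,$$
$$z_{av}=-\Delta,\qquad z_{uv}=\Delta\qquad(v\in V(\Gamma)),$$
and $z=0$ elsewhere. Then $y\ge0$. Moreover $z(\delta(i))=0$ for $i\in W$, and $z(\delta(u))=-g$. So $y(E)=L$.

Given a scenario $F$, send $\min(r_f,y_f)$ directly on each $f\in F$. Every demand left over has an end at $u$ or $a$, so Papernov's theorem applies to the remaining demands and capacities. For $S\subseteq W$, the remaining capacity of $\delta(S)$ minus the remaining demand across it is
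$$z(\delta(S))+r(\delta(S)\setminus F)=r(\delta(S)\setminus F)-2z(E[S]).$$
Every positive requirement is at least 1. It is therefore enough to prove that
$$|\delta_H(S)|-k\ge2z(E[S])\qquad\text{whenever }z(E[S])>0.\tag{7}$$
Such a set $S$ contains $a$ and at least one of $b,c$. Define $t$ by $|S\cap V(\Gamma)|=\nu-t$. A bundle whose ends are separated by $S$ contributes at least its size to $|\delta_H(S)|$.

*Sub-case i: $S$ contains both $b$ and $c$.* Then $2z(E[S])=g+2\Delta(\nu+t)$, while $|\delta_H(S)|\ge k+g+3\Delta(\nu+t)$. As $\nu+t\ge0$, inequality (7) holds.

*Sub-case ii: $S$ contains exactly one of $b,c$.* Then $2z(E[S])=g/2+2\Delta t$. Moving $|t|$ nodes turns $S\cap V(\Gamma)$ into one side of a bisection. So at least $K+g-\Delta|t|$ edges of $\Gamma$ leave $S$, and
$$|\delta_H(S)|\ge g+\beta+3\Delta(\nu+t)+K+g-\Delta|t|=k+g+3\Delta t-\Delta|t|.$$
The quantity $g+3\Delta t-\Delta|t|$ equals $g+2\Delta t$ for $t\ge0$, and equals $2(g/2+2\Delta t)$ for $t<0$. Since $g/2+2\Delta t>0$, inequality (7) holds again.

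*Case b: $\mathrm{bw}(\Gamma)\le K$.* Let $T_1,T_2$ be the sides of a minimum bisection. Let $S_1$ consist of $a$, $b$, $T_1$, and the middle nodes of the bundles $ua$, $ub$ and $av$ for $v\in T_1$. Let $S_2=(W\setminus S_1)\cup\{a\}$. For $j=1,2$,
$$|\delta_H(S_j)|\le g+\beta+3\Delta\nu+K=k.$$
So $\delta_H(S_j)$ is a scenario, and any feasible $y$ has $z(\delta(S_j))\ge0$. By (1), $z(E[S_j])\le X/2$.

The sets $E[S_1]$ and $E[S_2]$ are disjoint, and no other link of $E[W]$ has an end at $a$. Apply Lemma 3 with $D=\beta$, $U=W\setminus\{a\}$ and $A=\emptyset$. By (6), these other links contribute at most $39X$ to $z(E[W])$.

Now (2) gives $g-X\le80X$. Thus $y(E)-L\ge g/162$, and the result follows from (6). □

## 6. Complexity analysis

For finite $h$ we use the following known hardness result [10,11]. *There is a constant $\gamma>0$ such that, given an integer $K\ge1$ and a graph of maximum degree 3 with $m$ edges, it is NP-hard to distinguish $\tau\le K$ from $\tau\ge K+\gamma m$.*

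**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every fixed finite $h\ge2$, with $k$ part of the input, it is NP-hard to distinguish*
$$Z=L\qquad\text{from}\qquad Z\ge(1+\varepsilon_0/h^2)L.$$
*This holds for hub instances with all requirements in $\{0,1,g\}$, where $g\le n$. In particular, deciding whether $Z=L$ is coNP-complete.*

**Proof.** Delete isolated nodes, and take disjoint copies of the graph, scaling $K$ accordingly, until $m\ge32/\gamma$. Put $g=\lfloor\gamma m/16\rfloor$, so that $g\ge\gamma m/32\ge1$. We may assume $K+16g\le m$, since otherwise $\tau\ge K+\gamma m$ is impossible.

Procedure A runs in polynomial time. Theorems 1 and 2 give the stated gap with $\varepsilon_0=\gamma/(32\cdot10^4)$. A small cover corresponds to $Z>L$, so deciding $Z=L$ is coNP-hard. Membership in coNP is Lemma 1. □

**Corollary 1.** *Let $h\ge2$ be fixed and finite, let $0<\varepsilon<\varepsilon_0/h^2$, and let $k$ be part of the input. Unless P = NP, no polynomial time algorithm can do any of the following on all instances:*

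(i) *find a feasible network of total capacity at most $(1+\varepsilon)Z$;*

(ii) *compute a lower bound on $Z$ that is at least $Z/(1+\varepsilon)$;*

(iii) *distinguish a feasible network $y$ from a network $y$ for which even $(1+\varepsilon)y$ is infeasible.*

**Proof.** An algorithm for (i) or (ii) would separate the two cases of Theorem 4. For (iii), use the network $y^*$ of Section 4.1. It is feasible in one case. In the other, $(1+\varepsilon)y^*$ has total capacity less than $Z$. □

Part (ii) applies in particular to the value of any linear program restricted to a list of scenarios chosen in polynomial time.

**Theorem 5.** *For $h=\infty$, with $k$ part of the input, deciding whether $Z=L$ is coNP-complete. This holds even for hub instances whose requirements are bounded by a polynomial in $n$. Unless P = NP, there is no fully polynomial time approximation scheme for $Z$.*

**Proof.** Deciding whether $\mathrm{bw}(\Gamma)\le K$ is NP-complete [12]. We may assume $K<\Delta\nu$, since $\mathrm{bw}(\Gamma)\le\Delta\nu$ always holds. Apply Procedure B with $g=1$, followed by Theorem 3 and Lemma 1. The relative gap $1/(7000\Delta\nu)$ is at least an inverse polynomial in $n$, so a fully polynomial scheme would detect it. □

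Table 1 compares these results with the known cases.

**Table 1.** The node lower bound and the optimum

| Failures | Path limit | Deciding $Z=L$ | Computing $Z$ |
|---|---|---|---|
| $k=1$ | $h\ge2$ | Always true [1,2] | Closed form |
| $k$ fixed | $h$ fixed or $\infty$ | Polynomial | Linear programming |
| $k$ in the input | $h\ge2$ fixed | coNP-complete | No polynomial scheme unless P = NP |
| $k$ in the input | $h=\infty$ | coNP-complete | No fully polynomial scheme unless P = NP |

## 7. Conclusions

For one failure, the optimal protection capacity can be read off from the requirements at each node. When the number of failures is part of the input, it is coNP-complete to decide whether the same rule gives the right answer, although all links are available at equal cost. With direct and two link paths, polynomial heuristics and polynomially computable lower bounds must both lose a fixed factor on some instances, unless P = NP. Our factor is very close to one, and we have not tried to improve it.

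For paths of arbitrary length we have not excluded a polynomial time approximation scheme. Theorem 3, applied for all $K$, shows that such a scheme would estimate bisection width within an additive error of $\varepsilon\Delta\nu+1$, for every fixed $\varepsilon>0$. For weighted graphs with balance measured by volume, a constant additive gap is known to be hard under the Small-Set Expansion Hypothesis [13, Corollary 3.6]. Both of our constructions use some requirements greater than one, so they also leave open the complexity of the 0/1 case.
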